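\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\synth}{\textnormal{\textsc{synth}}\xspace}
\newcommand{\strips}{\textnormal{\textsc{strips}}\xspace}
\newcommand{\stripsp}{\textnormal{\textsc{strips+}}\xspace}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Del}{\mathit{Del}}

\title{Learning Lifted Action Models From All Traces at Once:\\
A Simple Proof That \textsc{synth} Is Correct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a learner watches an agent walk from cell to cell. It sees the
states and the name of each move, but it is not told which cells the move
involves. The \synth algorithm of Jansen, G\"osgens, and Geffner recovers such
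implicit arguments, and their main theorem says that a suitable finite set of
traces makes it return a domain equivalent to the hidden one. We give a short,
self-contained proof of this theorem. The idea is to run \synth on the infinite
set of all transitions. This run stops, because each transition can be cut down
to a bounded number of objects. Its output is correct, because no transition is
left unseen. Finally, one counterexample for each failed test is enough to
reproduce the run. We also show that the argument loses no generality: for any
class of instances, a suitable finite set of traces exists exactly when the run
on all the transitions of the class stops.
\end{abstract}

\section{Introduction}

A \strips action lists every object that it affects, while an observed action
often does not. A move along a corridor may be recorded just as
$\mathit{step}$, with the two cells left to be read off the state.
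\citet{synth} model such actions in the language \stripsp and learn them with
the algorithm \synth. Their main result (their Theorem~2) is that every
stratified domain is learned, up to equivalence, from some finite set of
traces.

Their argument, given as a sketch, works from the sample outwards. It uses a
completeness theorem, stated without proof, by which the hidden arguments are
found on the sample. It then removes the wrong preconditions by adding one
trace for each. Two difficulties arise along this route. The learned variables
must be shown to keep their meaning in states outside the sample. Moreover, a
new trace can give rise to new variables, and with them to new wrong
preconditions, so it is not clear that the removal ever ends.

In this paper, we proceed in the opposite order. We first give the algorithm
\emph{all} transitions, and choose the sample last. There is then nothing to
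generalize, and no wrong precondition is ever learned. What is left is a count,
a short induction, and the remark that a finite run performs finitely many
tests. Written out, the proof has more words than the sketch, but it takes
about a page, includes the completeness argument, and relies on no other
result. It also shows that further traces never spoil a suitable sample.

After discussing related work, we fix the language, the task, and the
algorithm. We then prove the theorem, and close by analyzing what happens when
the instances are restricted or negation is allowed.

\section{Related Work}

\noindent\textbf{Learning with implicit arguments.}
The language, the algorithm, and the theorem are due to \citet{synth}. So is the
plan of Step~2 below: once the hidden variables are among the learned ones, so
are the hidden preconditions and effects. \citet{synthplus} recall the theorem
and extend the algorithm to unobserved predicates, with guarantees that involve
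further conditions, such as strong connectivity and a bound on the number of
iterations. We know of no earlier complete proof of the original statement.

\medskip
\noindent\textbf{Learning conjunctions and determinate clauses.}
Keeping the atoms that hold in all positive examples is the elimination method
of \citet{valiant}, which \citet{sam} apply to lifted actions with explicit
arguments. Variables whose values are fixed one after another are familiar from
the determinate clauses of inductive logic programming \citep{golem,dmr}.

\medskip
\noindent\textbf{Teaching and characteristic samples.}
A finite sample that makes a learner succeed on all larger samples is called
characteristic \citep{gold,higuera}. Building one by simulating a learner and
recording the counterexamples that it needs is an idea of \citet{teaching}, and
Step~3 is an instance of it. Our contribution is to apply this idea to the run
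of \synth on all transitions, and to show that this run stops.

\section{Background: \stripsp}

A domain $D$ has finitely many predicates and action schemas. Types, if any,
are treated as static unary predicates. A \emph{state} $s$ consists of a finite
set of objects, named from a fixed countable supply, and a set of ground atoms
over them.

A \emph{lifted atom} is a predicate applied to variables and blanks, as in
$p(x_1,\_\,,z_2)$. Given objects for its variables, it is true in $s$ if the
blanks can be filled so as to give an atom of $s$. The blanks stand for the
existential variables $y$ of \citet{synth}, which in their stratified domains
occur once each and so need no names. A \emph{query} is a finite conjunction of
lifted atoms, which we also regard as a set.

An action schema $a(x)$ has explicit arguments $x$, implicit arguments
$z=(z_1,\ldots,z_n)$, a query $\phi$ over $x$ and $z$ as its precondition, and
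sets $\Add$ and $\Del$ of blank-free atoms over $x$ and $z$. A \emph{solution}
of a query in $(s,o)$ is an assignment of objects of $s$ to the variables that
sets $x=o$ and makes all the atoms of the query true in $s$. The action $a(o)$
applies in $s$ if $\phi$ has a solution $\sigma$ in $(s,o)$, and each solution
gives a \emph{transition} $(s,a(o),s')$, where
$s'=(s\setminus\sigma(\Del))\cup\sigma(\Add)$ has the same objects as $s$.
Goals play no role, so we identify an instance with its initial state. Its
\emph{traces} are the finite sequences of consecutive transitions that start
there.

\section{The Learning Task}

In a \emph{stratified} domain, each precondition is split as
$\phi=Q_0\land Q_1\land\cdots\land Q_n$, where $Q_i$ uses only the variables
$x,z_1,\ldots,z_i$, and mentions $z_i$ if $i\geq1$. The part $Q_0$ may be
empty. \citet{synth} assume that stratification and well-formedness hold
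throughout every instance. These two assumptions are as follows.

\begin{definition}
A state is \emph{legal} if the following hold for every state $t$ reachable
from it in zero or more steps, every action $a(o)$, and every solution $\sigma$
of the precondition of $a$ in $(t,o)$:
\begin{itemize}
\item[\textup{(S)}] For each $i$, the only solution of
$Q_0\land\cdots\land Q_i$ in $(t,o)$ is the restriction of $\sigma$.
\item[\textup{(W)}] The atoms $\sigma(\Add)$ are false in $t$, and the atoms
$\sigma(\Del)$ are true in $t$.
\end{itemize}
\end{definition}

They place no other condition on instances, so we take the \emph{instances of
$D$} to be all the legal states. Smaller classes are treated in
Section~\ref{sec:analysis}. A transition $e=(s,a(o),s')$ from a legal state
comes from a single solution $\sigma_e$ and leads to a legal state. By (W), it
satisfies
\begin{equation}\label{eq:diff}
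 s'\setminus s=\sigma_e(\Add), \qquad s\setminus s'=\sigma_e(\Del).
\end{equation}
The task is to learn, from traces of instances of $D$, a domain $D_L$ that is
\emph{equivalent} to $D$: from every instance of $D$, the two domains must
generate the same traces.

\section{The Learning Algorithm}

\synth treats separately each action name $a$ that occurs in the traces. We
describe its work as filling in a table. The table has a row for each given
transition $e=(s,a(o),s')$ and a column for each variable $u$, and the entry
$u(e)$ is an object of $s$. At first, the only variables are $x$, with entries
$o$. Two columns are equal if they agree in every row.

\subsection{Binding Preconditions}

Let $v$ be a new variable, and let $q$ be a nonempty query over $v$ and the
variables of the table, all of whose atoms mention $v$. The \emph{values} of
$q$ in a row are the objects for $v$ that make $q$ true in $s$, when the other
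variables take their entries in that row. If $q$ has exactly one value in every
row, it \emph{defines} the column of these values.

In each round, \synth picks a query that defines a column not yet in the table,
and appends this column under the name $v$. It stops when there is no such
query. By induction on the rounds, the following holds at all times:
\begin{itemize}
\item[(U)] For each given transition $(s,a(o),s')$, the conjunction of the
queries picked so far has exactly one solution in $(s,o)$, namely the row of
that transition.
\end{itemize}

This is what the procedures \textsc{test} and \textsc{expand} of \citet{synth}
compute. They search the finitely many queries breadth-first in a fixed order,
adding one atom at a time, and extend only the \emph{undetermined} queries,
which have a value in every row and several values in some row. The pruning
loses nothing. If $q$ is an inclusion-minimal query defining a new column, then
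all its nonempty proper subsets are undetermined, so the search reaches $q$
unless it succeeds earlier.\footnote{We follow their pseudocode. Their text also
mentions dropping expressions that are constant within each instance. That
filter is not in the pseudocode and must be left out for the theorem to hold:
an action with precondition $\mathit{ready}\land\mathit{home}(z)$ that deletes
$\mathit{ready}$ and adds $\mathit{visited}(z)$ would lose its only argument.}

\subsection{Extra Preconditions and Effects}

The learned schema is read off the final table. The precondition $\Pre_L$
consists of all the lifted atoms that are true in $s$ in every row, so it
includes the picked queries. The set $\Add_L$ consists of the blank-free atoms
that are false in $s$ and true in $s'$ in every row, and $\Del_L$ of those that
are true in $s$ and false in $s'$ in every row.\footnote{The original wording of
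the rule for effects does not spell out the quantifier over transitions. We
read it as universal, like the one for preconditions. Otherwise two arguments
that coincide in a single transition could produce a spurious effect.}

\subsection{Properties}

The description above makes sense for infinitely many rows, although the number
of rounds might then be infinite too. We use such a table as a device in the
proof.

\begin{theorem}[\citealp{synth}, Theorem~2]\label{thm:main}
For every stratified domain $D$, there is a finite set $T$ of traces of
instances of $D$ from which \synth learns a domain $D_L$ equivalent to $D$.
Moreover, it learns the same $D_L$ from every set of such traces that
contains~$T$.
\end{theorem}

\begin{proof}
Fix an action name $a$, and run \synth on the set $E$ of all $a$-transitions
from legal states. We may assume that $E$ is nonempty, as otherwise $a$ occurs
neither in a trace nor in $D_L$.

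\medskip
\noindent\emph{Step 1: the run stops.}
For a set $B$ of objects of $s$, let $s|B$ be the state with objects $B$ and
with the atoms of $s$ over $B$. A solution of a query in $s|B$ is also a
solution in $s$. Hence every transition from $s|B$ is the restriction of one
from $s$, and every state reachable from $s|B$ has the form $t|B$ with $t$
reachable from $s$. The state $t|B$ inherits (S) from $t$ because it has no
additional solutions, and (W) because its effects are atoms over $B$. So if $s$
is legal, then so is $s|B$.

Let $k$ be the number of variables and blanks in the hidden schema. Given
$e=(s,a(o),s')$ in $E$, let $B$ consist of the values of $\sigma_e$ and of one
choice of objects for the blanks that makes $\phi$ true. Then
$(s|B,a(o),s'|B)$ is in $E$ and has at most $k$ objects. Its row solves the
picked queries in $s|B$, hence in $s$, so by (U) it equals the row of $e$.

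Up to renaming objects, $E$ has only finitely many transitions with at most $k$
objects, say $e_1,\ldots,e_r$. By (U), renaming a transition renames its row.
Thus every row is a renamed copy of one of these $r$ rows, and columns that
agree on these rows are equal. There are therefore at most $k^r$ distinct
columns, while each round adds a new one.

\medskip
\noindent\emph{Step 2: the output is correct.}
Each hidden column $e\mapsto\sigma_e(z_i)$ is in the final table. Indeed,
suppose that those of $z_1,\ldots,z_{i-1}$ are. Then the atoms of $Q_i$ that
mention $z_i$, read over these columns with $z_i$ as the new variable, define
the column of $z_i$: the object $\sigma_e(z_i)$ is a value, and a second value
would give a second solution of $Q_0\land\cdots\land Q_i$, against (S). Since
the run has stopped, this column is already present.

Let $\rho$ fix $x$ and send each $z_i$ to a variable naming its column. By
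\eqref{eq:diff} and the definition of the learned schema,
\begin{equation}\label{eq:incl}
 \rho(\phi)\subseteq\Pre_L,\qquad
 \rho(\Add)\subseteq\Add_L,\qquad
 \rho(\Del)\subseteq\Del_L .
\end{equation}

Now let $s$ be legal. If $a(o)$ applies in $s$ in $D_L$ with solution $\tau$,
then it applies in $D$ with solution $\tau\circ\rho$. Conversely, if it applies
in $D$ and leads to $s'$, then $(s,a(o),s')$ \emph{is a row of the table}. This
row solves $\Pre_L$, and by (U) it is the only solution. In this row, $\Add_L$
yields only atoms of $s'\setminus s$ by definition, and it yields all of them
by \eqref{eq:diff} and \eqref{eq:incl}. In the same way, $\Del_L$ yields
exactly $s\setminus s'$. So the two domains have the same transitions from $s$.
As these lead to legal states, the domains have the same traces.

\medskip
\noindent\emph{Step 3: finitely many rows give the same run.}
\synth consults its data only by asking whether \emph{all} rows have some
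property: that a query has at least one value, that it has at most one, that
this value equals a given entry, or that an atom is true, becomes true, or
becomes false. Given the queries picked so far, each of these is a property of
the single transition, by (U).

By Step~1, the run on $E$ asks finitely many such questions. For each one that
is answered ``no'', keep a transition that lacks the property. Keep also one
arbitrary transition, so that $a$ occurs. On any subset of $E$ that contains
the kept transitions, each ``yes'' remains a ``yes'' and each ``no'' remains a
``no''. By induction along the run, \synth asks the same questions and returns
the same schema. Each kept transition is a one-step trace of an instance, and
we let $T$ collect them over all action names.
\end{proof}

\section{Analysis of the Scope}\label{sec:analysis}

The proof is now complete. This section shows that the method works under every
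narrower reading of ``instance'' for which the statement is true.

\subsection{Restricted Classes of Instances}

Theorem~\ref{thm:main} gives equivalence on all legal instances, and hence on
any subclass. The traces in $T$, however, may come from legal instances that a
modeler did not have in mind, such as fragments of a grid. Suppose instead that
both training and testing are confined to a class $K$ of legal states closed
under transitions. For an action name $a$, let $E_K$ be the set of
$a$-transitions from states in $K$.

\begin{theorem}\label{thm:class}
Some finite set of traces from $K$ makes \synth learn a domain equivalent to
$D$ on $K$ if and only if, for each action name, the run on $E_K$ stops or
$E_K$ is empty.
\end{theorem}

\begin{proof}
If the runs stop, Steps 2 and 3 apply with $K$ in place of the legal states.

Conversely, let the finite set $T$ yield an equivalent domain, and let $E_K$ be
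nonempty, so that $a$ occurs in $T$. Take the table for $E_K$ after any number
of rounds. A query that defines a column still does so when rows are removed.
Hence, by induction as in Step~2, each column $u$, restricted to the rows of
$T$, occurs in the final table for $T$ under some name $\rho(u)$, where $\rho$
fixes $x$. The picked queries, renamed by $\rho$, are then part of the
precondition learned from $T$. By equivalence, this precondition has a solution
$\tau_e$ for each $e\in E_K$, and (U) gives $u(e)=\tau_e(\rho(u))$. Distinct
columns thus receive distinct names, and the number of rounds on $E_K$ is at
most the number of variables in the schema learned from $T$.
\end{proof}

By Step~1, the condition holds if $K$ is closed under restriction. By the count
at the end of that step, it also holds if the states in $K$ have a bounded
number of objects. It does not always hold.

\medskip
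\noindent\textbf{Example:} \textsc{ring}.
Let $\mathit{step}()$ have the precondition
$\mathit{at}(z_1)\land\mathit{next}(z_1,z_2)$, delete $\mathit{at}(z_1)$, and
add $\mathit{at}(z_2)$. Let $K$ consist of the directed cycles with at least
two cells and one agent. On any finite sample containing a step, the final
table has a column $c_j$ for the cell $j$ steps ahead of the agent, for every
$j\geq0$, because $\mathit{at}(v)$ defines $c_0$ and $\mathit{next}(c_j,v)$
defines $c_{j+1}$. The table is finite, so $c_i=c_j$ for some $i<j$. The
learned precondition then demands a closed walk of length $j-i$, and it fails
on every longer cycle. Hence no finite sample from $K$ is suitable. In
contrast, the path with two cells is also legal, and its single transition
suffices. The finiteness asserted at the end of the original sketch therefore
depends on which instances are available, and Step~1 supplies the argument
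for it.

\subsection{Negation}

After their theorem, \citet{synth} extend \synth to negated atoms, in which
blanks are read universally. Steps 2 and 3 and the proof of
Theorem~\ref{thm:class} do not depend on the signs of the atoms, so they cover
this extension. Step~1, and with it Theorem~\ref{thm:main}, also survives if
the hidden and learned queries may contain negated atoms \emph{without} blanks,
since such atoms have the same truth value in $s|B$ as in $s$.

With blanks under negation, the analogue of Theorem~\ref{thm:main} is false.
Add to \textsc{ring} an action $b(x)$ with precondition $\mathit{next}(x,z)$
and no effects, and an action $b'(x)$ with precondition
$\neg\mathit{next}(x,\_\,)$ that deletes $\mathit{next}(x,x)$. By (S) for $b$
and (W) for $b'$, the relation $\mathit{next}$ is a total function in every
legal state. The cycles remain legal, and the argument of the example applies
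to every finite sample.

\section{Conclusions}

The correctness of \synth follows from looking at a single run, the one on all
transitions. If this run stops, its output is correct and a finite sample
reproduces it. For the class of all legal instances it does stop, and for any
other class its stopping is necessary as well as sufficient. Like the original
statement, the proof concerns the existence of a sample. It leaves open how
long a random trace must be in order to contain the counterexamples of Step~3.

\end{document}
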